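# Certified Robustness on Typical Graphs: How Often Is a Tight Smoothing Certificate Tight?

Claude

*Autonomous unpublished manuscript*

## Abstract

Randomized smoothing with binary noise certifies a graph classifier against $K$ edge flips. This certificate is known to be tight, but the classifier that proves tightness is built for one input. We ask on how many inputs a single classifier can make it tight. For Gaussian noise, a linear classifier does so on every input. For binary noise, we show that the fraction is exponentially small in $K$, and we determine the exact exponent for every degree of near-tightness.

The reason is that a stronger certificate holds on typical inputs. Overwriting a value that had conditional probability at most $t$ uses only $\gamma(t)$ units of the budget $K$, for an explicit function $\gamma$ that we prove optimal. For uniformly random graphs and flip probability $0.3$, the true robust radius is at least $(1.74-o(1))K$. For random graphs with edge probabilities at most $t$, a fixed confidence margin certifies $\Theta(1/t)$ edge deletions, and we find the optimal constant. The guarantees hold for every base classifier, in every dimension, against an attacker who sees the graph.

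## 1 Introduction

The predictions of graph neural networks (GNNs) can often be changed by inserting or deleting a few edges. Randomized smoothing defends against such attacks by taking a vote over noisy copies of the graph. From the two largest vote probabilities, Wang, Jia, Cao, and Gong [1] compute a number $K$ of edge flips that cannot change the outcome. They also prove that $K$ is tight: for a given graph and a larger perturbation, some base classifier with those vote probabilities is fooled.

However, that base classifier depends on both the graph and the perturbation, whereas a deployed classifier is fixed before its test graphs arrive. This suggests a question that, to our knowledge, has not been asked:

> *On what fraction of its inputs can one base classifier make the certificate tight?*

The question does not arise for Gaussian smoothing, where the certified radius of a linear classifier is exact at every input [2]. We show that binary smoothing behaves differently. We assume only that the entries of the test graph are not perfectly predictable from one another.

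Our method groups the inputs by the graph to which their cheapest attack leads. Each group contains every graph between one of its members and the common target. This property lets us apply a Neyman–Pearson argument to a whole group at once, at a lower cost per flip than for a single input.

Our contributions are the following.

- We prove that on typical inputs $K$ is a budget against which each flip is charged an explicit price. We show that these prices are optimal.
- We determine the exact exponential rate of the largest probability with which $K$ can reach a given fraction of the true radius.
- We find the asymptotically optimal certificate for sparse graphs. It adds $\Theta(1/t)$ deletions to the $K$ arbitrary flips of [1] and needs no further classifier evaluations.

## 2 Background

### 2.1 Randomized Smoothing with Binary Noise

We use the notation of [1]. A structure vector $s\in\{0,1\}^n$ lists the node pairs that the attacker may modify, with $1$ denoting an edge. A node or graph classifier is a map $f:\{0,1\}^n\to\mathcal C$, where $2\le|\mathcal C|<\infty$. Fix $\beta\in(1/2,1)$ and put
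$$q=1-\beta,\qquad L=\ln(\beta/q),\qquad D=(\beta-q)L,\qquad \kappa=\frac{\beta-q}{\sqrt{\beta q}}.$$

Let $W_x$ be the law of $x$ after each entry is flipped independently with probability $q$, and let $p_c(x)=W_x(f=c)$. The smoothed classifier is $g(x)=\arg\max_c p_c(x)$, with ties broken arbitrarily. We write $p_A(x)\ge p_B(x)$ for the two largest label probabilities.

The relative entropy between Bernoulli laws is $\mathrm{kl}(u\|t)$. We set $\mathrm{kl}_+(u\|t)=\mathrm{kl}(u\|t)$ for $u>t$, and $0$ otherwise. Unless stated otherwise, $C$ denotes positive constants that depend only on $\beta$.

### 2.2 Certified vs. True Perturbation Size

Let $U_{k,\sigma}(p)$ be the largest power of a randomized test of size at most $p$ for
$$\mathrm{Bin}(k,q)\otimes N(0,1)\quad\text{against}\quad \mathrm{Bin}(k,\beta)\otimes N(\sigma,1).$$
Write $U_k=U_{k,0}$. With exact label probabilities, the *certified perturbation size* $K(s)$ of [1] is the largest integer $k$ such that
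$$U_k(1-p_A(s))+U_k(p_B(s))<1. \tag{1}$$
We set $K(s)=0$ at a tie, and $K(s)=\infty$ if $f$ is constant. Replacing the probabilities by valid confidence bounds can only lower $K(s)$.

The *true radius* $R(s)$ is the least $\|\delta\|_0$ with $g(s\oplus\delta)\ne g(s)$. For nonconstant $f$, the certificate says that $K(s)<R(s)$. It is exact at $s$ if $K(s)=R(s)-1$.

## 3 Certified Robustness on Typical Graphs

### 3.1 The Price of a Flip

The base classifier is fixed, and the clean input $s$ is then drawn from a law $\mu$. The attacker knows $f$, $\mu$, and $s$. We call numbers $t_i(a)\in(0,1]$ *predictability bounds* for $\mu$ if, almost surely,
$$\Pr(s_i=a\mid s_j,\ j\ne i)\le t_i(a)\qquad(i\in[n],\ a\in\{0,1\}).$$

The entries need not be independent. For instance, a latent-variable model with conditionally independent edges of probability at most $t$ has $t_i(1)=t$. An arbitrary random graph observed with independent errors of rate $\eta\le1/2$ has $t_i(a)=1-\eta$.

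Define $\psi_0(\theta)=\ln(\beta+qe^{-\theta})$ and $\psi_1(\theta)=\ln(q+\beta e^{-\theta})$. Then set
$$I(t)=\max_{\theta\in\mathbb R}\{-q\theta-(1-t)\psi_0(\theta)-t\psi_1(\theta)\},\qquad \gamma(t)=\frac{I(t)}{Dt}, \tag{2}$$
with $\gamma(0)=0$.

**Lemma 1.** *On $[0,1]$, the maximizer $\theta(t)$ in (2) is unique, smooth, and increasing from $0$ to $2L$. Moreover,*
$$I(t)=\kappa^2t^2/2+O(t^3),\qquad \gamma(1)=1,\qquad 1/C\le\gamma'\le C.$$

*Proof.* See Section 7.1.

The *price* of a perturbation $\delta$ at $s$ is
$$\sum_{i:\,\delta_i=1}\gamma\big(t_i(s_i)\big).$$
It is at most $\|\delta\|_0$. Let $R_\gamma(s)$ be the least price of a perturbation that changes $g(s)$.

### 3.2 Theoretical Certification

#### 3.2.1 Overview

For a single input, moving the noise law by one flip costs relative entropy $D$. This is why $K(s)$ is about $D^{-1}\ln\frac1{1-p_A(s)}$.

Now consider all inputs whose cheapest attack leads to the same graph $y$. Within this group, entry $i$ differs from $y_i$ with conditional probability at most $t=t_i(1-y_i)$. We tilt the noise around each member so that the *mixture* over the group becomes exactly $W_y$. This costs $I(t)$ at an entry that is attacked with probability $t$. The cost per attacked entry is therefore $I(t)/t=D\gamma(t)$.

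#### 3.2.2 Deriving the certified price

**Theorem 1 (Certified Price).** *There is $c_0=c_0(\beta)>0$ such that, for all $n$, $f$, and $\mu$, all $k\ge1$, and all $0\le\Delta\le k$,*
$$\Pr\big(K(s)\ge k\ \text{ and }\ R_\gamma(s)\le k-\Delta\big)\le 3|\mathcal C|^2e^{-c_0\Delta^2/k}.$$

*Proof.* See Section 7.3.

A union bound over $k$ gives the following form. With probability at least $1-\alpha$, if $1\le K(s)<\infty$, then
$$R_\gamma(s)\ge K(s)-C\sqrt{K(s)\ln\big(2K(s)|\mathcal C|/\alpha\big)}.$$

The prices are optimal for every law with independent entries and every mixture of insertions and deletions.

**Theorem 2 (Tightness of the Certified Price).** *Let the entries of $s$ be independent, with $t_i(a)=\Pr(s_i=a)\in(0,1)$. Fix $M\subseteq[n]$ and $y\in\{0,1\}^M$, and let $w$ be the expected price of overwriting $s_M$ by $y$. There is a two-label linear threshold classifier with the following property. For every $\alpha\in(0,1)$ with $w\ge C/\alpha$, with probability at least $1-\alpha$,*
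$$K(s)\ge w-C\sqrt{w/\alpha}\qquad\text{and}\qquad R_\gamma(s)\le w+C\sqrt{w/\alpha}.$$

*Proof.* See Section 7.4.

#### 3.2.3 Deriving the frequency of tightness

Fix $t\in[1/2,1)$ and the label set $\mathcal C$. For $\rho\in(0,1)$, define
$$P_r(\rho)=\sup\ \Pr\big(R(s)\le r\ \text{ and }\ K(s)\ge\rho r\big).$$
The supremum is over all $n$, all $f$, and all $\mu$ with predictability bounds $t_i(a)=t$. For $t=1/2$, the law $\mu$ is uniform.

Define $\Psi_0$ on $[0,1]$ by $\Psi_0(0)=0$ and $\Psi_0(\gamma(u))=\mathrm{kl}_+(u\|t)/u$. Let $\Psi$ be the largest convex function below $\Psi_0$.

**Theorem 3 (Frequency of Tightness).** *For every $\rho\in(0,1)$,*
$$\lim_{r\to\infty}-\frac1r\ln P_r(\rho)=\Psi(\rho).$$
*The function $\Psi$ is continuous, vanishes exactly on $[0,\gamma(t)]$, and satisfies $\Psi(1)=\ln(1/t)$.*

*Proof.* See Section 7.5.

Letting $\rho\uparrow1$ answers our opening question. For every classifier, the inputs at which the certificate is exact and $R(s)=r$ form at most a $2^{-r+o(r)}$ fraction of the cube, uniformly in $n$.

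#### 3.2.4 Deriving the certificate for sparse graphs

A *$(k,r)$-attack* deletes at most $r$ edges and then flips at most $k$ arbitrary entries. Fix $0<\overline{p_B}<\underline{p_A}<1$. We call $s$ *confident* if $p_A(s)\ge\underline{p_A}$ and $p_B(s)\le\overline{p_B}$.

**Theorem 4 (Optimal Certificate for Sparse Graphs).** *Fix an integer $k\ge0$ and $\sigma>0$, and put*
$$r=\frac{\sigma^2}{\kappa^2t},\qquad \Gamma=U_{k,\sigma}(1-\underline{p_A})+U_{k,\sigma}(\overline{p_B}).$$
*Let $\mathrm{Fail}$ be the event that $s$ is confident and some $(k,r)$-attack changes $g(s)$.*

*(a) If $\Gamma<1$, there are $c_1,t_0>0$, independent of $n$, $f$, and $\mu$, such that*
$$\Pr(\mathrm{Fail})\le2|\mathcal C|\,t^{c_1}$$
*whenever $t_i(1)\le t\le t_0$ for all $i$.*

*(b) Suppose $\Gamma>1$ and $\underline{p_A}+\overline{p_B}\le1\le\underline{p_A}+(|\mathcal C|-1)\overline{p_B}$. Let $s$ have independent $\mathrm{Bernoulli}(t)$ entries, with $n\ge k+\sigma^2/(\kappa t)^2$. Then there are base classifiers with $\Pr(\mathrm{Fail})\to1$ as $t\to0$.*

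*Proof.* See Section 7.6.

We record three consequences.

- Let $\Phi$ be the standard normal distribution function. Since $U_{0,\sigma}(p)=\Phi(\Phi^{-1}(p)+\sigma)$, the optimal number of certified deletions as $t\to0$ is
$$(1+o(1))\,\frac{\beta(1-\beta)}{4(2\beta-1)^2\,t}\Big(\Phi^{-1}(\underline{p_A})-\Phi^{-1}(\overline{p_B})\Big)^2. \tag{3}$$
The number certified by (1) does not grow as $t\to0$.
- Inequality (1) is strict, so it survives a small $\sigma>0$. A typical sparse graph therefore tolerates all the flips certified by [1] together with $\Omega(1/t)$ further deletions.
- For a graph on $N$ nodes with $n=\binom N2$, the size condition in (b) holds once the expected degree exceeds a constant.

### 3.3 Certification in Practice

**Computing the certificates.** The bounds $\underline{p_A}$ and $\overline{p_B}$ can be estimated as in [1]. Clearing denominators in the first-order condition for (2) shows that $e^{-\theta(t)}$ is the positive root of
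$$\beta^2q\,x^2+(\beta-q)(t-\beta q)\,x-\beta q^2=0.$$
Thus $\gamma$ has a closed form.

**Bounding robust accuracy.** The preceding theorems have unspecified lower-order constants. The following bound is fully explicit. It is meant for the case in which $\mu$ is the law of the graphs with true label $c$.

**Theorem 5 (Explicit Accuracy Bound).** *For a label $c$ and $w\ge0$, let*
$$\mathrm{err}_w=\mathbb E\max_\delta\big(1-p_c(s\oplus\delta)\big),$$
*where the maximum is over perturbations of price at most $w$. Then*
$$\mathrm{kl}(\mathrm{err}_w\|\mathrm{err}_0)\le Dw.$$
*With probability at least $1-2\,\mathrm{err}_w$, every such perturbation has $g(s\oplus\delta)=c$.*

*Proof.* See Section 7.7.

**Scope.** Our probabilities are over a clean input drawn independently of $f$. They do not cover a graph on which $f$ was trained. The predictability bounds are a modeling assumption. As in [1], optimality refers to unrestricted base classifiers.

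## 4 Evaluation

We evaluate the formulas at $\beta=0.7$, the default in [1]. No networks are trained. Here $D\approx0.3389$ and $\kappa^2\approx0.7619$.

| $t$ | 0.001 | 0.1 | 0.5 | 0.9 | 1 |
|---|---|---|---|---|---|
| $\gamma(t)$ | 0.0011 | 0.115 | 0.574 | 0.930 | 1 |

**Impact of predictability.** For uniform inputs, $R_\gamma=\gamma(1/2)R$. The true radius is then asymptotically at least $1.74K$. On sparse graphs, insertions keep almost their full price, while deletions are almost free.

**Impact of sparsity.** For $\underline{p_A}=0.99$ and $\overline{p_B}=0.01$, condition (1) certifies $7$ flips. Formula (3) gives asymptotically $7.1/t$ deletions.

**A finite example.** Suppose $t_i(1)=10^{-3}$ and $\mathrm{err}_0=0.01$. Deleting $100$ edges has price $w$ with $Dw<0.039<\mathrm{kl}(0.05\|0.01)$. Theorem 5 therefore gives robust accuracy at least $90\%$ against $100$ deletions. By Lemma 2 below, certifying $100$ flips through (1) requires $p_B<1.1\times10^{-14}$.

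## 5 Related Work

### 5.1 Non-graph Data

Cohen et al. [2] proved the tight Gaussian certificate, and Lee et al. [3] proved tight certificates for discrete noise. Stronger certificates are possible with more information about the classifier, such as derivatives [4], responses to further noise laws [5], or invariances [6]. Ettedgui et al. [5] also quantify the gap between certified and true robustness for particular decision boundaries. Our gap holds for every classifier and uses no such information.

Kumar et al. [7] certify average accuracy under Wasserstein shifts by averaging a pointwise bound. Zargarbashi et al. [8] obtain marginal guarantees by calibrating a cheap proxy against a pointwise certificate. We use the randomness of the input to exceed the optimal pointwise radius. Concentration of measure has been used in the opposite direction, to bound the robustness of all classifiers on the cube from above [9].

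Several of our tools have precedents. The coordinate-by-coordinate coupling follows Marton [10]. Monotonicity of nearest-codeword regions is classical in coding theory; see Zémor [11]. Theorem 5 is an averaged inequality of log-Harnack type; see [12] for pointwise inequalities of this type. The Gaussian limit in Theorem 4 parallels composition results in differential privacy [13, 14], where uncertainty about the data has also been used as a resource [15].

### 5.2 Graph Data

The closest works are [1], Gao et al. [16], and Bojchevski et al. [17]. The last allows separate noise rates and budgets for insertions and deletions. At equal noise rates, its certificate is equivalent to (1) and charges both operations equally. The asymmetry in our certificate comes from the input law. Scholten et al. [18] strengthen smoothing certificates by using the message-passing architecture, on which we make no assumption.

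## 6 Conclusion and Future Work

When the entries of the input are unpredictable, no classifier makes a large binary smoothing certificate tight on more than an exponentially small fraction of inputs. We found the exact exponent, the optimal price of each flip, and the optimal certificate in the sparse limit. Two questions remain open: the best lower-order term in Theorem 1, and the optimal prices under the sparsity-aware noise of [17].

## 7 Proofs

### 7.1 Proof of Lemma 1

Let $a_j=-\psi_j'$, so that
$$a_0(\theta)=\frac{qe^{-\theta}}{\beta+qe^{-\theta}}<a_1(\theta)=\frac{\beta e^{-\theta}}{q+\beta e^{-\theta}},\qquad a_j'=-a_j(1-a_j).$$
The objective in (2) is strictly concave. Its maximizer is the unique solution of
$$(1-t)a_0(\theta)+ta_1(\theta)=q. \tag{4}$$
Substitution gives $\theta(0)=0$, $\theta(1)=2L$, $\psi_1(2L)=-L$, and $I(1)=D$. By the implicit function theorem, $\theta(t)$ is smooth, and
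$$\theta'=\frac{a_1-a_0}{(1-t)a_0(1-a_0)+ta_1(1-a_1)}>0,\qquad I'=\psi_0-\psi_1,\qquad I''=(a_1-a_0)\theta'>0.$$
Hence $I(0)=I'(0)=0$, $\theta'(0)=(\beta-q)/(\beta q)$, and $I''(0)=\kappa^2$. Finally, $\gamma'(t)=D^{-1}\int_0^1uI''(ut)\,du$ lies between two positive constants. ∎

### 7.2 Cells and the Coupling

We first relate $K$ to the label probabilities.

**Lemma 2.** *(a) If $K(s)\ge k\ge1$, then $p_B(s)\le e^{2L-Dk}$, and hence $1-p_A(s)\le|\mathcal C|e^{2L-Dk}$.*

*(b) If $1-p_A(s)\le e^{-x}$ with $x\ge1$, then $DK(s)\ge x-C\sqrt x$.*

*Proof.* The log-likelihood ratio of $\mathrm{Bin}(k,\beta)$ to $\mathrm{Bin}(k,q)$ at $j$ is $L(2j-k)$.

(a) Round $k$ up to an integer. Since $p_B\le1-p_A$, condition (1) gives $U_k(p_B)<1/2$. A binomial median lies between the floor and the ceiling of the mean [19], so the test $j\ge\lfloor\beta k\rfloor$ has power at least $1/2$. On its rejection region, $L(2j-k)\ge Dk-2L$. Its size is therefore at most $e^{2L-Dk}$, and $p_B$ is smaller than this size.

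(b) Under $\mathrm{Bin}(k,\beta)$, the log-likelihood ratio has mean $Dk$ and variance at most $L^2k$. Chebyshev's inequality gives $U_k(p)\le e^{Dk+2L\sqrt k}p+1/4$. Thus (1) holds for every integer $k\ge1$ with $Dk+2L\sqrt k+\ln4<x$. ∎

Write $x^{(i)}$ for $x$ with entry $i$ flipped. A *cell* with center $y$ and frozen set $J\subseteq[n]$ is a set $V\subseteq\{0,1\}^n$ whose elements agree with one another on $J$ and which satisfies
$$x\in V,\quad i\notin J,\quad x_i\ne y_i\quad\Longrightarrow\quad x^{(i)}\in V.$$

**Lemma 3.** *Let $w_i(a)\in[0,\infty]$, let $d(x,y)=\sum_{i:x_i\ne y_i}w_i(x_i)$, and let $\phi:\{0,1\}^n\to\mathbb R\cup\{\infty\}$. Assign each $x$ to the lexicographically first minimizer of $d(x,\cdot)+\phi(\cdot)$, provided the minimum is finite. The set $V_y$ of points assigned to $y$ is a cell with center $y$ and $J=\emptyset$.*

*Proof.* Let $x\in V_y$ and $x_i\ne y_i$. Replacing $x$ by $x^{(i)}$ lowers the objective at $y$ by $w_i(x_i)<\infty$. It lowers the objective at any other point by at most this amount. So $y$ remains the first minimizer. ∎

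We now define the coupling. Let $V$ be a cell with center $y$ and frozen set $J$, and let $E\subseteq V$ satisfy $\mu(E)>0$. Draw $s$ from $\mu(\cdot\mid E)$, and set
$$h=\ln\frac{\mu(V)}{\mu(E)},\qquad\delta=s\oplus y,\qquad \tau_i=\Pr(\delta_i=1\mid\delta_{<i}),\qquad t_i=t_i(1-y_i).$$
At prefixes of probability zero, set $\tau_i=0$. Given $s$, draw independent bits $\xi_i$ with means $a_{\delta_i}(\theta(\tau_i))$. Define
$$\ell_i=-\theta(\tau_i)\xi_i-\psi_{\delta_i}(\theta(\tau_i)),\qquad\Lambda=\sum_i\ell_i,\qquad H=\sum_{i\notin J}\mathrm{kl}_+(\tau_i\|t_i).$$
Let $\mathcal F_i$ be generated by $(\delta_j,\xi_j)_{j\le i}$. Once $E$ is fixed, probabilities and expectations refer to this coupling.

**Lemma 4.** *(a) For $i\notin J$, the conditional probability $m_i$ of $\delta_i=1$ given $\delta_{<i}$ under $\mu(\cdot\mid V)$ is at most $t_i$. Moreover, $\mathbb EH\le h$.*

*(b) We have $\Pr(\delta_i=1\mid\mathcal F_{i-1})=\tau_i$, and $z=y\oplus\xi$ has law $W_y$. The law of $(s,z)$ has density $e^\Lambda$ with respect to the law under which $s\sim\mu(\cdot\mid E)$ and $z\sim W_s$. Consequently, for every set $B$ and every $\lambda>0$,*
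$$W_y(B)-\lambda\,\mathbb EW_s(B)\le\mathbb E(1-\lambda e^{-\Lambda})_+\le\Pr(\Lambda>\ln\lambda). \tag{5}$$

*(c) We have*
$$|\ell_i|\le C\tau_i,\qquad \mathbb E[\ell_i\mid\mathcal F_{i-1}]=I(\tau_i),\qquad \mathbb E[\ell_i^2\mid\mathcal F_{i-1}]=\kappa^2\tau_i^2+O(\tau_i^3).$$

*Proof.* (a) Under $\mu(\cdot\mid V)$, condition on all entries except $i$. If the completion with $\delta_i=1$ is outside $V$, its conditional probability is zero. Otherwise both completions are in $V$, so its conditional probability is the same as under $\mu$, and is at most $t_i$. Averaging gives $m_i\le t_i$.

The relative entropy of $\mu(\cdot\mid E)$ with respect to $\mu(\cdot\mid V)$ is $h$. By the chain rule, $h=\sum_i\mathbb E\,\mathrm{kl}(\tau_i\|m_i)\ge\mathbb EH$.

(b) Given $s$, the law of $\xi_{<i}$ depends only on $\delta_{<i}$. This proves the first claim. By (4), $\Pr(\xi_i=1\mid\mathcal F_{i-1})=q$, so $z\sim W_y$.

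When $z\sim W_s$, the bit $z_i\oplus y_i$ has mean $a_{\delta_i}(0)$. The ratio of the two conditional probabilities of $\xi_i$ is $e^{\ell_i}$, which gives the density. The left side of (5) therefore equals $\mathbb E[\mathbf 1_B(z)(1-\lambda e^{-\Lambda})]$, and (5) follows.

(c) Write $\theta=\theta(\tau_i)$. Since $0\le-\psi_j(\theta)\le\theta$, we have $|\ell_i|\le\theta\le C\tau_i$. The mean follows from (b) and (2).

For the second moment, expand $\ell_i=-\theta(\xi_i-a_{\delta_i}(0))+O(\theta^2)$. The conditional second moment of $\xi_i-a_{\delta_i}(0)$ is $\beta q+O(\theta)$. Now substitute $\theta=(\beta-q)\tau_i/(\beta q)+O(\tau_i^2)$. ∎

### 7.3 Proof of Theorem 1

Fix a label $c$, and let $B=\{f\ne c\}$. Every $x$ with $g(x)\ne c$ has $W_x(B)\ge1/2$. Apply Lemma 3 with $w_i(a)=\gamma(t_i(a))$, taking $\phi(y)=0$ if $W_y(B)\ge1/2$ and $\phi(y)=\infty$ otherwise.

Consider the inputs with $g(s)=c$, $K(s)\ge k$, and $R_\gamma(s)\le k-\Delta$. Each lies in a cell $V_y$ with $d(s,y)\le k-\Delta$. Let $E$ be the set of these inputs in one cell $V=V_y$, and suppose $\mu(E)>0$. Lemma 2(a) and (5), with $\lambda=e^{Dk-2L}/(4|\mathcal C|)$, give
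$$\Pr\big(\Lambda>Dk-2L-\ln(4|\mathcal C|)\big)\ge1/4. \tag{6}$$

We next bound $\Lambda$ from above. Put
$$d=d(s,y)=\sum_i\delta_i\gamma(t_i),\qquad A=\sum_i\tau_i\gamma(t_i),\qquad S=\sum_i\tau_i^2.$$
The variable $d-A$ is a sum of martingale differences, and $\gamma\le1$. Hence
$$\mathbb EA=\mathbb Ed\le k,\qquad \mathbb E(d-A)^2\le\mathbb EA\le k.$$

Pinsker's inequality gives $\sum_i(\tau_i-t_i)_+^2\le H$. We also have $\tau^2\le2\tau t+(\tau-t)_+^2$, and Lemma 1 gives $t\le C\gamma(t)$. Therefore $S\le CA+H$, and $\mathbb ES\le C(k+h)$.

Since $\gamma$ is increasing and Lipschitz, the Cauchy–Schwarz inequality yields
$$\sum_iI(\tau_i)=D\sum_i\tau_i\gamma(\tau_i)\le DA+C\sum_i\tau_i(\tau_i-t_i)_+\le DA+C\sqrt{SH}.$$
It follows that $\Lambda\le D(k-\Delta)+Z$, where
$$Z=D|A-d|+C\sqrt{SH}+\Big|\Lambda-\sum_iI(\tau_i)\Big|.$$
By Lemma 4(c), the last term has second moment at most $C\,\mathbb ES$. Thus $\mathbb EZ\le C\sqrt{(k+h)(1+h)}$.

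Markov's inequality gives $Z\le5\,\mathbb EZ$ with probability at least $4/5$. This event intersects the event in (6). Writing $h'=1+h+\ln|\mathcal C|$, we conclude that
$$\Delta\le C\sqrt{(k+h')h'}.$$
If $h'\le k$, this gives $h'\ge\Delta^2/(2C^2k)$. Otherwise $h'>k\ge\Delta^2/k$. In both cases,
$$\mu(E)\le e|\mathcal C|\,e^{-c_0\Delta^2/k}\mu(V).$$
Summing over the disjoint cells and then over $c$ proves the theorem. ∎

### 7.4 Proof of Theorem 2

We give a construction that is also used for Theorem 3. Given $y\in\{0,1\}^M$ and numbers $u_i\in(0,1]$, put $\theta_i=\theta(u_i)$ and $v=\sum_{i\in M}\theta_i^2$. Let
$$B=\Big\{z:\sum_{i\in M}\theta_i\big((z_i\oplus y_i)-q\big)\le\sqrt v\Big\}.$$
Let $f=c_B$ on $B$ and $f=c_A$ elsewhere.

If $x_M=y$, Chebyshev's inequality gives $W_x(B)\ge3/4$, so $g(x)=c_B$. For any $s$, write $\delta_i=s_i\oplus y_i$. The exponential Markov inequality gives
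$$W_s(B)\le e^{\sqrt v-G(s)}, \tag{7}$$
where
$$G(s)=-\sum_{i\in M}\big(q\theta_i+\psi_{\delta_i}(\theta_i)\big)=\sum_{i\in M}\big(I(u_i)+(\delta_i-u_i)I'(u_i)\big).$$

Now take $u_i=t_i(1-y_i)$, so that $w=\sum_iu_i\gamma(u_i)$ and $\mathbb EG(s)=Dw$. By Lemma 1, both $v$ and $\operatorname{Var}G(s)$ are at most $C\sum_iu_i^2\le Cw$. The price of overwriting $s_M$ has mean $w$ and variance at most $w$.

By Chebyshev's inequality, with probability at least $1-\alpha$ this price is at most $w+C\sqrt{w/\alpha}$, and
$$G(s)-\sqrt v\ge Dw-C\sqrt{w/\alpha}.$$
If $w\alpha$ is at least a sufficiently large constant, the right side exceeds $1$. Then (7) gives $g(s)=c_A$, so overwriting changes the label. Lemma 2(b) gives the bound on $K(s)$. ∎

### 7.5 Proof of Theorem 3

In this subsection, constants may also depend on $t$, $\rho$, and $|\mathcal C|$.

The function $\Psi_0$ is continuous, is zero on $[0,\gamma(t)]$, and is positive elsewhere. Its convex envelope $\Psi$ is continuous. For every $x$, there is a convex combination $x=\omega_1x_1+\omega_2x_2$ with
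$$\Psi(x)=\omega_1\Psi_0(x_1)+\omega_2\Psi_0(x_2). \tag{8}$$
This gives the stated zero set and $\Psi(1)=\Psi_0(1)=\ln(1/t)$.

**Upper bound on $P_r$.** Let $x\mapsto ax-b$ support $\Psi$ at $\rho$. Since $\Psi\ge0=\Psi(0)$, we have $a,b\ge0$. The definition of $\Psi_0$ gives
$$\mathrm{kl}_+(u\|t)\ge aI(u)/D-bu\qquad(0\le u\le1). \tag{9}$$

Form the cells of Section 7.3 with all weights equal to $1$. In one cell $V$, let $E$ consist of the inputs with $g(s)=c$, $R(s)\le r$, and $K(s)\ge\rho r$. Suppose $\mu(E)>0$ and $\rho r\ge1$. Then (6) holds with $k=\rho r$. Also $\|\delta\|_0\le r$, so $\mathbb E\sum_i\tau_i\le r$.

We need a bound on $H$ that holds with high probability. Put $\zeta_i=0$ if $\tau_i\le t$, and otherwise put
$$e^{\zeta_i}=\frac{\tau_i}{t}\,\delta_i+\frac{1-\tau_i}{1-t}\,(1-\delta_i).$$
Under $\mu(\cdot\mid V)$, the conditional mean of $e^{\zeta_i}$ is nondecreasing in $m_i$ and equals $1$ at $m_i=t$. By Lemma 4(a), it is at most $1$. Conditioning on $E$ therefore gives $\mathbb E\exp(\sum_i\zeta_i)\le e^h$. Hence $\sum_i\zeta_i\le h+\ln20$ with probability at least $19/20$.

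Under the coupling, $\zeta_i$ has conditional mean $\mathrm{kl}_+(\tau_i\|t)$. Its conditional second moment is bounded and vanishes when $\tau_i\le t$, so it is at most $C\tau_i$. Thus each of the martingale sums
$$\sum_i\zeta_i-H,\qquad\|\delta\|_0-\sum_i\tau_i,\qquad\Lambda-\sum_iI(\tau_i)$$
has variance at most $Cr$. Each is at most $C\sqrt r$ in absolute value with probability at least $19/20$.

These four events hold together with probability at least $4/5$, so some outcome also satisfies the event in (6). At that outcome, (9) gives
$$h\ge H-C\sqrt r\ge\frac aD\Lambda-br-C\sqrt r\ge r\Psi(\rho)-C\sqrt r.$$
Summing over cells and labels yields $P_r(\rho)\le|\mathcal C|e^{-r\Psi(\rho)+C\sqrt r}$.

**Lower bound on $P_r$.** Fix $\rho'\in(\rho,1)$ and use (8) at $x=\rho'$. Put $u_j=\max\{t,\gamma^{-1}(x_j)\}$. Then
$$\sum_j\omega_j\gamma(u_j)\ge\rho',\qquad\sum_j\omega_j\frac{\mathrm{kl}(u_j\|t)}{u_j}=\Psi(\rho').$$

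Take two blocks of sizes $n_j=\lfloor\omega_jr/u_j\rfloor$, with independent $\mathrm{Bernoulli}(t)$ entries. This law is admissible because $t\ge1/2$. Use the classifier of Section 7.4 with $y=0$ and parameter $u_j$ on block $j$.

Consider the event that block $j$ has exactly $\lfloor u_jn_j\rfloor$ ones for $j=1,2$. By Stirling's formula, its probability is $e^{-r\Psi(\rho')-o(r)}$. On this event, $\|s\|_0\le r$ and
$$G(s)=\sum_jn_jI(u_j)-O(1)\ge D\rho'r-O(1).$$
Since $v=O(r)$, (7) and Lemma 2(b) give $g(s)=c_A$ and $K(s)\ge\rho r$ for large $r$. Since $g(0)=c_B$, we also have $R(s)\le r$. Letting $\rho'\downarrow\rho$ completes the proof. ∎

### 7.6 Proof of Theorem 4

In this subsection, constants may depend on all the fixed parameters, but not on $n$, $f$, $\mu$, or $t$.

**Part (a).** We may take $t_i(1)=t$ for all $i$. We prove the following claim.

*For fixed $p\in(0,1)$ and $\varepsilon>0$, there are $c_1,t_0>0$ such that, for every set $B$ and every $t\le t_0$,*
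$$\Pr\big(W_s(B)\le p,\text{ and some }(k,r)\text{-attack gives }s'\text{ with }W_{s'}(B)\ge U_{k,\sigma}(p)+\varepsilon\big)\le t^{c_1}. \tag{10}$$

To deduce (a), take $\varepsilon=(1-\Gamma)/2$. Apply (10) to each set $\{f\ne c\}$ with $p=1-\underline{p_A}$, and to each set $\{f=c\}$ with $p=\overline{p_B}$. Outside these $2|\mathcal C|$ events, let $s$ be confident with label $c_A$. Then every attacked graph $s'$ and every $c\ne c_A$ satisfy
$$p_{c_A}(s')>1-U_{k,\sigma}(1-\underline{p_A})-\varepsilon=U_{k,\sigma}(\overline{p_B})+\varepsilon>p_c(s').$$

*Step 1: the cells.* Call $y_0$ a target if flipping some set $J$ of at most $k$ entries gives a vector $y$ with $W_y(B)\ge U_{k,\sigma}(p)+\varepsilon$. Fix one such $J$ for each target. Apply Lemma 3 with $w_i(1)=1$ and $w_i(0)=\infty$, taking $\phi=0$ on targets and $\phi=\infty$ elsewhere. Split each $V_{y_0}$ according to the entries in its set $J$. Each piece is a cell $V$ with center $y$ and frozen set $J$.

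These cells cover the event in (10). Let $E$ be the part of that event in one cell, and suppose $\mu(E)>0$. It suffices to prove $h\ge c_1\ln(1/t)$.

For the rest of part (a), sums run over $i\notin J$. We have $\sum\delta_i\le r$. If $i\notin J$ and $y_i=1$, then $\tau_i=0$. Lemma 4(a) therefore gives $\mathbb E\sum\mathrm{kl}_+(\tau_i\|t)\le h$.

*Step 2: the Gaussian comparison function.* Let $\Lambda_j$ be distributed as $L(2\,\mathrm{Bin}(j,\beta)-j)$, and let $N_v\sim N(v/2,v)$ be independent of it. Let $\lambda\in(0,\infty)$ be the likelihood-ratio threshold of the most powerful test defining $U_{k,\sigma}(p)$. Set
$$F_j(v,l)=\mathbb E\big(1-\lambda e^{-l-\Lambda_j-N_v}\big)_+\in[0,1].$$
The Neyman–Pearson lemma gives
$$U_{k,\sigma}(p)=\lambda p+F_k(\sigma^2,0).$$

Since $\mathbb Ee^{-\Lambda_1}=\mathbb Ee^{-N_v}=1$, Jensen's inequality shows that $F_j(v,l)$ is nondecreasing in $j$ and $v$. Write $F=F_k$, and choose $\eta>0$ with
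$$F(\sigma^2+3\eta,0)\le F(\sigma^2,0)+\varepsilon/2.$$
The function $F$ is a Gaussian convolution of a bounded function. It therefore has bounded derivatives of each order on $\{v\ge\eta\}$, where it satisfies
$$\partial_vF=\tfrac12(\partial_lF+\partial_l^2F). \tag{11}$$

*Step 3: the total variance.* Put $\omega=\eta/\sigma^2$ and
$$\chi=\sqrt t+\frac h{\ln(1/t)}.$$
Call $i$ *large* if $\tau_i>(1+\omega)t$. For $\tau\ge(1+\omega)t$,
$$\mathrm{kl}(\tau\|t)\ge\tau\ln(\tau/t)-\tau+t\ge C^{-1}\tau\ln(e\tau/t)\ge C^{-1}\tau^2\ln(1/t).$$
The middle inequality holds because $(x\ln x-x+1)/(x\ln(ex))$ is bounded away from zero on $[1+\omega,\infty)$. The last holds because $\tau\ln(1/t)=\tau\ln(\tau/t)+\tau\ln(1/\tau)\le\ln(\tau/t)+1$. Consequently, $\mathbb E\sum_{\text{large}}\tau_i^2\le C\chi$.

Using $\sum\delta_i\le r$ and $\kappa^2(1+\omega)tr=\sigma^2+\eta$, we obtain
$$\kappa^2\sum\tau_i^2\le\sigma^2+\eta+Ct\Big|\sum(\tau_i-\delta_i)\Big|+\kappa^2\sum_{\text{large}}\tau_i^2.$$
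The martingale sum has variance at most $\mathbb E\sum\tau_i\le r$, and $t\sqrt r\le C\sqrt t$. Markov's inequality gives
$$\Pr\Big(\kappa^2\sum\tau_i^2>\sigma^2+2\eta\Big)\le C\chi. \tag{12}$$
The same split gives
$$\mathbb E\sum\tau_i^3\le(1+\omega)^2t^2r+C\chi\le C\chi. \tag{13}$$

*Step 4: the comparison.* Define
$$v_i=\sigma^2+3\eta-\kappa^2\sum_{j\le i,\ j\notin J}\tau_j^2,\qquad l_i=\sum_{j\le i,\ j\notin J}\ell_j.$$
Let $T$ be the last index in $\{0,\dots,n\}$ with $v_T\ge\eta$. The event $\{i\le T\}$ belongs to $\mathcal F_{i-1}$. On this event, for $i\notin J$, Taylor's theorem and Lemmas 1 and 4(c) give
$$\mathbb E\big[F(v_i,l_i)-F(v_{i-1},l_{i-1})\mid\mathcal F_{i-1}\big]=\kappa^2\tau_i^2\Big(-\partial_vF+\tfrac12\partial_lF+\tfrac12\partial_l^2F\Big)+O(\tau_i^3).$$
The bracket vanishes by (11). Summing and using (13),
$$\mathbb EF(v_T,l_T)\le F(\sigma^2,0)+\varepsilon/2+C\chi.$$

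For $i\in J$, the value $\tau_i=\delta_i$ is deterministic. If it is $0$, then $\ell_i=0$. If it is $1$, then $\ell_i=L(1-2\xi_i)$, where $\xi_i\sim\mathrm{Bernoulli}(q)$ is independent of everything else. Thus $\Lambda$ is the sum of $l_n$ and an independent copy of $\Lambda_j$, for some $j\le k$. By monotonicity and (12),
$$\mathbb E(1-\lambda e^{-\Lambda})_+=\mathbb EF_j(0,l_n)\le\mathbb EF(v_T,l_T)+\Pr(T<n)\le F(\sigma^2,0)+\varepsilon/2+C\chi.$$

Now (5) yields
$$U_{k,\sigma}(p)+\varepsilon\le W_y(B)\le U_{k,\sigma}(p)+\varepsilon/2+C\chi.$$
So $\chi\ge\varepsilon/(2C)$. For small $t$, this forces $h\ge c_1\ln(1/t)$ and proves (10).

**Part (b).** By the assumptions on the bounds, there is a probability vector with mass $\underline{p_A}$ on $c_A$, mass $\overline{p_B}$ on $c_B$, and at most $\overline{p_B}$ on every other label. Mix it with a small point mass at $c_A$. This gives a vector $\pi$ with $\pi_{c_A}>\underline{p_A}$ and $\pi_c<\overline{p_B}$ for $c\ne c_A$. By continuity, we can choose $\pi$ and $\sigma'\in(0,\sigma)$ so that
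$$U_{k,\sigma'}(1-\pi_{c_A})+U_{k,\sigma'}(\pi_{c_B})>1. \tag{14}$$

Let $M$ be a set of $m=\lfloor(\sigma'/(\kappa t))^2\rfloor$ entries disjoint from the first $k$. Define
$$Y(z)=L\sum_{i\le k}(2z_i-1)+\sigma'\,\frac{m\big(q+(\beta-q)t\big)-\sum_{i\in M}z_i}{\sqrt{m\beta q}}.$$

With probability tending to $1$, the first $k$ entries of $s$ are zero, and the number of ones in $M$ is within $t^{-2/3}$ of $mt$. For such $s$ and small $t$, deleting all ones in $M$ and flipping the first $k$ entries is a $(k,r)$-attack. Call its result $s'$.

We have $t^{-2/3}/\sqrt m\to0$ and $\kappa t\sqrt m\to\sigma'$. By the central limit theorem, uniformly over such $s$, the laws of $Y$ under $W_s$ and $W_{s'}$ converge respectively to those of
$$L(2\,\mathrm{Bin}(k,q)-k)+\sigma'N(0,1)\qquad\text{and}\qquad L(2\,\mathrm{Bin}(k,\beta)-k)+\sigma'N(\sigma',1).$$
Up to an additive constant, these are the null and alternative laws of the log-likelihood ratio that defines $U_{k,\sigma'}$. Both are continuous.

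Cut the real line into intervals whose masses under the first law are given by $\pi$. Assign the lowest interval to $c_A$ and the highest to $c_B$. Let $f(z)$ be the label of the interval containing $Y(z)$. For small $t$, the input $s$ is confident with label $c_A$. Meanwhile,
$$p_{c_A}(s')\to1-U_{k,\sigma'}(1-\pi_{c_A}),\qquad p_{c_B}(s')\to U_{k,\sigma'}(\pi_{c_B}).$$
By (14), $g(s')\ne c_A$ for small $t$. ∎

### 7.7 Proof of Theorem 5

Let $B=\{f\ne c\}$ and $\lambda\ge0$. Apply Lemma 3 with $w_i(a)=\gamma(t_i(a))$ and $\phi(y)=-\lambda W_y(B)/D$. In each cell of positive mass, take $E=V$. Lemma 4(a) then gives $\tau_i\le t_i$, so
$$\mathbb E\Lambda=D\,\mathbb E\sum_i\tau_i\gamma(\tau_i)\le D\,\mathbb E\sum_i\tau_i\gamma(t_i)=D\,\mathbb Ed(s,y).$$
By Jensen's inequality and Lemma 4(b),
$$\lambda W_y(B)-\mathbb E\Lambda\le\ln\mathbb Ee^{\lambda\mathbf 1_B(z)-\Lambda}=\ln\big(1+(e^\lambda-1)\,\mathbb EW_s(B)\big).$$

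For every $s$ in the cell, the center $y$ maximizes $\lambda W_y(B)-Dd(s,y)$. Averaging over cells and using concavity of the logarithm gives
$$\lambda\,\mathrm{err}_w-Dw\le\mathbb E_{s\sim\mu}\max_y\big(\lambda W_y(B)-Dd(s,y)\big)\le\ln\big(1+(e^\lambda-1)\,\mathrm{err}_0\big).$$
Since $\mathrm{err}_w\ge\mathrm{err}_0$, optimizing over $\lambda\ge0$ gives $\mathrm{kl}(\mathrm{err}_w\|\mathrm{err}_0)\le Dw$. Finally, $g(x)\ne c$ implies $W_x(B)\ge1/2$, so Markov's inequality proves the last assertion. ∎
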